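# The Energy Price of Successive Decoding in Gaussian Multiple-Access Channels with Energy Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $K$-user Gaussian multiple-access channel (MAC) with energy harvesting, infinite buffers and lossy energy cooperation, each achievable rate vector needs only a fixed energy cooperation policy. We ask what it costs to fix the powers and the decoding order as well. Let $\Gamma_s$ be the least factor by which the harvesting rates must be raised so that, for all channel gains, the original capacity region is achieved by successive decoding of Gaussian codewords with at most $s$ rate splits and no time sharing. We prove three results.

1. $\Gamma_0$ equals the Leinster–Cobbold diversity of order zero of the harvesting rates, with the transfer efficiencies as similarities.
2. For equal harvesting rates and a common efficiency $a<1$, $\Gamma_s=K/(s+1+a(K-s-1))$ for every $s<K$.
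3. In every network, $\Gamma_s$ is within a large absolute constant factor of the worst-case loss in received power when only $s+1$ users may transmit. The two need not be equal.

**Index Terms.** Multiple-access channel, energy cooperation, successive decoding, rate splitting, maximum diversity.

## I. Introduction

Sensors that harvest energy and pass it to one another can choose where in the network the energy is spent. Dong, Chen and Fan [1] found the capacity region of the resulting uplink. They observed that there is no need to alternate between energy cooperation policies.

A fixed policy still leaves an ordinary Gaussian MAC. There, decoding the users one after another reaches only the corner points of the maximum sum-rate face. The other points call for joint decoding, time sharing, or splitting users into several codewords. Energy cooperation offers another option, since moving energy moves the corner points. Transfers are lossy, however, so this option has a price.

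This paper asks how far energy cooperation can replace rate splitting. We consider Gaussian codebooks with constant powers and one decoding order. We measure the price $\Gamma_s$ of allowing only $s$ splits by the extra harvested energy needed to recover the whole capacity region, in the worst case over the channel gains.

Without splits, the answer for every network is

$$
\Gamma_0=\sum_{k=1}^K\frac{\text{power harvested by user }k}{\text{largest power the network can deliver to user }k}.
$$

Ecologists use this expression as the effective number of species in a community. For symmetric efficiencies, its supremum over the harvesting rates is the *maximum diversity* of the routing metric $-\ln\alpha_{kj}$ that appears in a footnote of [1].

We then allow splits. We find $\Gamma_s$ exactly for uniform networks, including the classical MAC without cooperation, where it is $K/(s+1)$ for $s<K$. For arbitrary networks we determine $\Gamma_s$ up to an absolute constant factor, in terms of a user selection problem that involves only the sum rate.

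### A. Related Works

Energy cooperation in the MAC was studied by Gurakan et al. [2] and by Tutuncuoglu and Yener [3], who optimized throughput without limiting the decoder. Arafa and Ulukus [4] considered simultaneous and successive decoding for two energy harvesting users when the receiver pays a decoding cost.

Two extreme cases of our question are classical. Rimoldi and Urbanke [5] showed that $2K-1$ codewords achieve any point of a Gaussian MAC, so $\Gamma_{K-1}=1$. With lossless transfers the users share a sum power constraint, and the duality with the broadcast channel [6] gives $\Gamma_0=1$. Later work on uplink rate splitting treats distributed operation [7], asynchronism [8] and finite blocklength [9]. We know of no earlier determination of the worst-case price of using fewer splits, with lossy cooperation or without cooperation.

We use the polymatroid description of the feasible powers, and the greedy decoding order, of Tse and Hanly [10]. The diversity measures are due to Leinster and Cobbold [11], and their maximization to Leinster and Meckes [12]. The user selection problem is a facility location problem [13]. Our rounding argument follows the partial coloring strategy of Spencer [14], with a barrier function and a trace estimate adapted from discrepancy minimization [15], [16].

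*Notation:* $\Phi=\{1,\dots,K\}$ and $[j]=\{1,\dots,j\}$. For a vector $x$, we write $x(S)=\sum_{k\in S}x_k$. Rates are in bits, and $\log$ has base two.

## II. System Model

The receiver observes $\sum_k h_kX_k+Z$, where $Z$ is Gaussian with variance $\sigma^2$. We call $g_k=h_k^2/\sigma^2>0$ the gain of user $k$.

### A. Energy Harvesting and Cooperation Model

We use the model of [1] with unit slot length, and we also allow efficiencies equal to $0$ or $1$.

- **A1.** Buffers are infinite. The arrivals at user $k$ are i.i.d. with mean $\bar e_k\in(0,\infty)$.
- **A2.** Energy transfers do not depend on the messages.
- **A3.** The best route from user $k$ to user $j$ has efficiency $\alpha_{kj}\in[0,1]$. With the convention $\alpha_{kk}=1$ for energy that is kept, this gives

$$
\alpha_{kj}\ge\alpha_{ki}\alpha_{ij}\qquad\text{for all }i,j,k. \tag{1}
$$

**Definition 1.** A *policy* is a matrix $x\ge0$ with $\sum_jx_{kj}\le1$, where $x_{kj}$ is the fraction of user $k$'s harvest directed to user $j$. It yields the transmit powers $p_j=\sum_k\bar e_k\alpha_{kj}x_{kj}$. The set of these power vectors is $\mathcal P(\bar e)$.

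The set $\mathcal P(\bar e)$ is a polytope, and $\mathcal P(c\bar e)=c\mathcal P(\bar e)$. It is *down-closed*: if it contains $p$, it contains every $q$ with $0\le q\le p$. By [1, Theorems 1 and 2], the capacity region is

$$
\mathcal C(\bar e,g)=\bigcup_{p\in\mathcal P(\bar e)}\Big\{R\ge0:\ 4^{R(S)}-1\le\sum_{j\in S}g_jp_j\ \text{ for all }S\subseteq\Phi\Big\}. \tag{2}
$$

### B. Layered Transmission Model

**Definition 2.** In a *layered scheme*, user $k$ divides its power among $n_k\ge1$ Gaussian codewords, called layers. The receiver decodes and cancels the layers in a fixed order. A layer with received power $P$, followed by layers of total received power $Q$, carries the rate $\frac12\log(1+P/(1+Q))$. The scheme achieves $R$ if the layers of each user $k$ carry at least $R_k$ in total. Its number of *splits* is $\sum_k(n_k-1)$.

Let $\mathcal S_s(\bar e,g)$ be the set of rate vectors achieved with at most $s$ splits and powers in $\mathcal P(\bar e)$.

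**Definition 3.** The *energy price* of $s$ splits is

$$
\Gamma_s=\inf\{c>0:\ \mathcal C(\bar e,g)\subseteq\mathcal S_s(c\bar e,g)\ \text{ for all }g\}.
$$

Thus $\Gamma_s$ is a worst-case signal-to-noise ratio (SNR) gap that depends only on $\bar e$ and $\alpha$. All our lower bounds concern layered schemes. They do not apply to time sharing or to non-Gaussian codebooks.

### C. Network Parameters

The largest power that can be delivered to user $j$ is

$$
u_j=\sum_k\bar e_k\alpha_{kj}.
$$

If at most $L$ users transmit and the others only donate energy, the largest total received power is

$$
M_L(g)=\max_{1\le|A|\le L}\ \sum_k\bar e_k\max_{j\in A}\alpha_{kj}g_j .
$$

In particular, the sum capacity is $\frac12\log(1+M_K(g))$. We define the *selection loss*

$$
F_L=\sup_g\frac{M_K(g)}{M_L(g)}.
$$

By continuity, the supremum may also be taken over all nonzero $g\ge0$.

## III. The Energy Prices

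We first treat decoding without splits. We then allow any number of splits, first in uniform networks and then in general.

### A. Successive Decoding without Rate Splitting

**Theorem 1.** *For every network,*

$$
\Gamma_0=F_1=D,\qquad\text{where }D=\sum_{k=1}^K\frac{\bar e_k}{u_k}.
$$

*With harvesting rates $D\bar e$, a single decoding order, by decreasing $g_ku_k$, achieves every point of $\mathcal C(\bar e,g)$.*

*Proof:* Appendix B.

The price is $K$ without cooperation and $1$ with lossless cooperation. In general, $D$ is the diversity of order zero [11] of the distribution $\bar e/\bar e(\Phi)$ with similarity matrix $\alpha^{\mathsf T}$.

**Remark 1.** Label the users so that $g_1u_1\le\dots\le g_Ku_K$, and put

$$
\beta(R)=\sum_{j=1}^K\frac{4^{R([j])}-4^{R([j-1])}}{g_ju_j}. \tag{3}
$$

The proof shows that

$$
\{R\ge0:\beta(R)\le1\}\ \subseteq\ \mathcal C(\bar e,g)\ \subseteq\ \{R\ge0:\beta(R)\le D\}.
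$$

So one explicit inequality, that of a Gaussian broadcast channel, describes the region (2) to within the energy factor $D$.

**Corollary 1.**

1. *If $\alpha$ is symmetric, then*
$$
\sup_{\bar e}\Gamma_0=\max_\pi\frac1{\pi^{\mathsf T}\alpha\pi},
$$
*where $\pi$ ranges over probability vectors. This is the maximum diversity of $\alpha$.*

2. *If the users form a chain whose two-way links have efficiencies $a_1,\dots,a_{K-1}\in(0,1)$, then*
$$
\sup_{\bar e}\Gamma_0=1+\sum_{i=1}^{K-1}\frac{1-a_i}{1+a_i}\ \le\ 1+\frac12\ln\frac1{\alpha_{1K}}.
$$

3. *If energy moves in one direction only, so that $\alpha_{kj}=0$ for $k>j$, then $\sup_{\bar e}\Gamma_0=K$.*

*Proof:* Appendix B.

On a two-way chain, the end-to-end loss bounds the price regardless of the number of users. One-way links do not lower the worst case at all, even when they are lossless.

### B. Rate Splitting in Uniform Networks

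**Theorem 2.** *Let $\alpha_{kj}=a\in[0,1)$ for all $k\ne j$. Suppose that the harvesting rates are equal, or that $a=0$. Then, for $0\le s\le K-1$,*

$$
\Gamma_s=F_{s+1}=\frac{K}{s+1+a(K-s-1)}.
$$

*Proof:* Appendix C.

The formula gives an exchange rate between the two resources. With equal harvesting rates, links of efficiency $s/(K-1)$ and no splits have the same price as $s$ splits and no links.

### C. Rate Splitting in General Networks

**Theorem 3.** *For every network and every $s\ge0$,*

$$
F_{s+1}\le\Gamma_s\le C\,F_{s+1}, \tag{4}
$$

*where $C$ is an absolute constant; one may take $C=1.5\cdot10^8$. Moreover, for every integer $L\ge1$ and every $\delta\in(0,1)$,*

$$
\Gamma_s\le\frac{1+\delta}{1-\delta}\,F_L\qquad\text{whenever }s\ge\frac{3\cdot10^6L}{\delta^3}. \tag{5}
$$

*Proof:* Appendix D.

Suppose that, for all gains, $L$ selected transmitters come within a given energy factor of the sum capacity. By (5), $O(L/\delta^3)$ splits then come within nearly the same factor of the entire region, including points where all $K$ users have positive rates. This number of splits does not depend on $K$. The constants are not optimized, and with their present values these upper bounds are informative only for very large networks.

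The equality $\Gamma_s=F_{s+1}$ of Theorems 1 and 2 does not hold in general.

**Proposition 1.** *There is a network with $K=180$ for which $F_3\le2$ and $\Gamma_2\ge60/29$.*

*Proof:* Appendix E.

## IV. Numerical Examples

The two-user example of [1] has $\bar e=(1,2)$, $\alpha_{12}=0.8$ and $\alpha_{21}=0.5$. Hence $u=(2,2.8)$ and $\Gamma_0=17/14$. Successive decoding without splits is therefore within $0.85$ dB of the capacity region for all gains. Without cooperation, the corresponding gap is $3.01$ dB.

The table lists the price in dB given by Theorem 2 for $K=16$ and equal harvesting rates.

| | $s=0$ | $s=1$ | $s=3$ | $s=7$ | $s=15$ |
|---|---|---|---|---|---|
| $a=0$ | 12.04 | 9.03 | 6.02 | 3.01 | 0 |
| $a=0.2$ | 6.02 | 5.23 | 3.98 | 2.22 | 0 |
| $a=0.5$ | 2.75 | 2.50 | 2.04 | 1.25 | 0 |

Here links that lose half of the energy reduce the price more than seven splits do. These are worst-case values, approached at high SNR.

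## V. Conclusion

Energy cooperation can replace rate splitting at a price set by the geometry of the energy network. Without splits, the price is the diversity of the harvesting rates. With $s$ splits, it equals the selection loss $F_{s+1}$ in uniform networks and is within an absolute constant factor of it in all networks. The best constant in (4), which exceeds one, and the best dependence on $\delta$ in (5) remain open.

## Appendix A: Two Lemmas on Layered Schemes

### A. Few Splits Concentrate the Power

**Lemma 1.** *Let a layered scheme with powers $p$ achieve $R$. Let $\emptyset\ne T\subseteq S\subseteq\Phi$, suppose that $R_k\ge r$ for all $k\in T$, and put $s_T=\sum_{k\in T}(n_k-1)$. Then some $A\subseteq T$ with $|A|\le s_T+1$ satisfies*

$$
\sum_{j\in A\cup(S\setminus T)}g_jp_j\ \ge\ (1-4^{-r})\,4^{R(S)}.
$$

*Proof:* Delete the layers of users outside $S$. This does not lower the rate of any remaining layer. If $Q$ is the remaining received power, the layer rates sum to $\frac12\log(1+Q)$, so $1+Q\ge4^{R(S)}$.

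If every user of $T$ is split, take $A=T$ and use $R(S)\ge r$.

Otherwise, consider the first decoded layer that belongs to an unsplit user of $T$. Let $Q'$ be the received power of the layers after it. This layer carries rate at least $r$, so $1+Q\ge4^r(1+Q')$. Hence

$$
Q-Q'\ge(1-4^{-r})(1+Q).
$$

Let $A$ consist of the owner of this layer and the split users of $T$. All layers counted in $Q-Q'$ belong to users in $A\cup(S\setminus T)$. ∎

We now deduce that

$$
\Gamma_s\ge F_{s+1}. \tag{6}
$$

Fix $g$ and a strictly positive $p\in\mathcal P(\bar e)$. Use the gains $tg$, and give every user the rate $r=\frac1{2K}\log(1+t\,g\cdot p)$. In (2), the constraint for $\Phi$ holds with equality, and the others hold for large $t$.

If this rate vector lies in $\mathcal S_s(c\bar e,tg)$, then Lemma 1 with $T=S=\Phi$ gives

$$
c\,t\,M_{s+1}(g)\ge(1-4^{-r})\,t\,g\cdot p .
$$

Let $t\to\infty$, so that $r\to\infty$. Strictly positive vectors are dense in $\mathcal P(\bar e)$, so we may then let $g\cdot p\to M_K(g)$. This proves (6).

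### B. Low-Dimensional Faces Need Few Splits

Fix $g$ and a nonzero $R\in\mathcal C(\bar e,g)$. Put $J=\{j:R_j>0\}$ and $\varphi(S)=4^{R(S)}-1$. Consider the polytope [10]

$$
\mathcal B=\Big\{q\in\mathbb R^J:\ \sum_{j\in S}g_jq_j\ge\varphi(S)\text{ for all }S\subseteq J,\text{ with equality for }S=J\Big\}.
$$

Its points are strictly positive on $J$, and we extend them by zero outside $J$. For $q\in\mathcal B$, let $\operatorname{face}(q)$ be the smallest face containing $q$. Let $d(q)$ be the dimension of this face, and $N(q)$ the set of coordinates that are not constant on it.

**Lemma 2.**

1. *$\mathcal B$ meets $\mathcal P(\bar e)$.*
2. *Every $q\in\mathcal B$ satisfies $d(q)\le|N(q)|\le2d(q)$.*
3. *With powers $q\in\mathcal B$, the vector $R$ is achieved with at most $d(q)$ splits.*

*Proof:* If neither of $S,T\subseteq J$ contains the other, then

$$
\varphi(S\cup T)+\varphi(S\cap T)-\varphi(S)-\varphi(T)=4^{R(S\cap T)}\varphi(S\setminus T)\varphi(T\setminus S)>0 .
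$$

So at any point satisfying the inequalities in the definition of $\mathcal B$, the tight sets form a chain.

Take $p\in\mathcal P(\bar e)$ supporting $R$ in (2). Choose a minimal $q\le p$ in $\mathbb R^J$ satisfying these inequalities. Every $j\in J$ then lies in a tight set, so $J$ is tight by the chain property. This proves 1).

For $q\in\mathcal B$, write the chain as $\emptyset=S_0\subset\dots\subset S_m=J$, with blocks $B_i=S_i\setminus S_{i-1}$. The directions of $\operatorname{face}(q)$ are the vectors $v$ with $\sum_{j\in B_i}g_jv_j=0$ for each $i$. Thus $d(q)=\sum_i(|B_i|-1)$, and $N(q)$ is the union of the blocks of size at least two. This proves 2).

Decode the blocks in the order $B_m,\dots,B_1$. Block $B_i$ sees noise plus interference of power $\nu_i=4^{R(S_{i-1})}$. For $T\subseteq B_i$,

$$
\sum_{j\in T}g_jq_j\ge\varphi(S_{i-1}\cup T)-\varphi(S_{i-1})=\nu_i\varphi(T).
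$$

So the rates of $B_i$ lie in the capacity region of the Gaussian MAC with these powers and noise $\nu_i$. By [5], every point of a $b$-user Gaussian MAC region is achieved by successive decoding of at most $2b-1$ layers. Hence $B_i$ needs at most $|B_i|-1$ splits, which proves 3). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### A. Theorem 1

We have $M_1(g)=\max_jg_ju_j$ and $M_K(g)\ge g\cdot\bar e$. The choice $g_j=1/u_j$ and (6) give $\Gamma_0\ge F_1\ge D$.

For the upper bound, (1) gives $u_j\ge\sum_i\bar e_i\alpha_{ik}\alpha_{kj}=u_k\alpha_{kj}$. Hence every $p\in\mathcal P(\bar e)$ satisfies

$$
\sum_j\frac{p_j}{u_j}=\sum_k\bar e_k\sum_jx_{kj}\frac{\alpha_{kj}}{u_j}\le\sum_k\frac{\bar e_k}{u_k}=D. \tag{7}
$$

Let $R\in\mathcal C(\bar e,g)$ be supported by $p$. Label the users as in Remark 1, and decode them in the order $K,\dots,1$. The required powers $q$ are given by $\sum_{i\le j}g_iq_i=4^{R([j])}-1$, so $\beta(R)=\sum_jq_j/u_j$.

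Put $\lambda_j=1/(g_ju_j)$ and $\lambda_{K+1}=0$. The $\lambda_j$ are nonincreasing. Summation by parts, (2) and (7) give

$$
\beta(R)=\sum_j(\lambda_j-\lambda_{j+1})\big(4^{R([j])}-1\big)
\le\sum_j(\lambda_j-\lambda_{j+1})\sum_{i\le j}g_ip_i
=\sum_j\frac{p_j}{u_j}\le D.
$$

Finally, whenever $\beta(R)\le c$, the matrix $x_{kj}=q_j/(cu_j)$ is a policy. With harvesting rates $c\bar e$, it delivers exactly $q_j$ to user $j$. Taking $c=D$ proves the theorem, and taking $c=1$ completes Remark 1. ∎

### B. Corollary 1

Let $Z$ be a symmetric nonnegative matrix with positive diagonal. The cases $q=0$ and $q=2$ of the main theorem of [12] state that, over probability vectors $\pi$,

$$
\max_\pi\sum_{k:\pi_k>0}\frac{\pi_k}{(Z\pi)_k}=\max_\pi\frac1{\pi^{\mathsf T}Z\pi}.
$$

The sum on the left is lower semicontinuous in $\pi$, so its supremum over strictly positive $\pi$ is the same. Taking $Z=\alpha$ proves 1).

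For a chain, $\alpha$ is the covariance matrix of a Gauss–Markov sequence and is therefore positive semidefinite. By [17, Theorem 4], the equation $\alpha\omega=\mathbf 1$ has a positive solution with

$$
\omega(\Phi)=1+\sum_i\frac{1-a_i}{1+a_i}.
$$

The Cauchy–Schwarz inequality gives $1=(\pi^{\mathsf T}\alpha\omega)^2\le(\pi^{\mathsf T}\alpha\pi)\,\omega(\Phi)$, with equality for $\pi\propto\omega$. Also $\frac{1-a}{1+a}=\tanh(\frac12\ln\frac1a)\le\frac12\ln\frac1a$. This proves 2).

For 3), take $\bar e_k=t^k$ and let $t\to\infty$. Each ratio $\bar e_k/u_k$ is at most one and tends to one. ∎

## Appendix C: Proof of Theorem 2

If $a=0$, both rate regions depend only on the products $g_k\bar e_k$. So in either case we may assume $\bar e=\mathbf 1$. Put $L=s+1$ and $c=K/(L+a(K-L))\ge1$. Constant gains give $F_L\ge c$, so by (6) it remains to prove $\Gamma_s\le c$.

Fix $g$ and a nonzero $R\in\mathcal C(\mathbf 1,g)$. With $\psi(t)=\max(t,at)$, define the polytope

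$$
\mathcal X=\Big\{z\in\mathcal B:\ \sum_{j\in\Phi}\psi(z_j-c)\le0\Big\}.
$$

The inequality says that the total deficit is at most $a$ times the total surplus. Hence $\mathcal X\subseteq\mathcal P(c\mathbf 1)$.

Take $q\in\mathcal B\cap\mathcal P(\mathbf 1)$ and $S=\{j:q_j\ge1\}$. A unit of harvest contributes at most $1$ to $q(S)+a\,q(\Phi\setminus S)$ if it originates in $S$, and at most $a$ otherwise. Therefore $\sum_j\psi(q_j-1)\le0$, and so $q\in\mathcal X$.

Let $z$ be a vertex of $\mathcal X$ minimizing $z(\Phi)$. Then $z(\Phi)\le q(\Phi)\le K$. By Lemma 2, it suffices to show $d(z)\le L-1$.

Suppose that $d(z)\ge L$. Since $z$ is a vertex of $\mathcal X$ and $d(z)\ge1$, the inequality defining $\mathcal X$ is tight. Let $E=\{j:z_j=c\}$ and $A=\{j:z_j\ge c\}$. The directions of $\operatorname{face}(z)$ that vanish on $E$ form a space $W$ of dimension at least $d(z)-|E|$.

- If $A=E$, small moves in $W$ keep all coordinates at most $c$, so they stay in $\mathcal X$. Hence $\dim W=0$.
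- If $A\ne E$, we use that $\sum_j\psi(z_j-c)$ is locally affine along $W$. No nonzero direction of $W$ can keep it constant, so $\dim W\le1$.

In both cases $|A|\ge d(z)\ge L$. Tightness now gives

$$
K\ge z(\Phi)=c\big(|A|+a(K-|A|)\big)+(1-a)\,z(\Phi\setminus A).
$$

By the definition of $c$, this forces $|A|=L$ and $z(\Phi\setminus A)=0$. Thus $|J|\le L$, and $d(z)\le|J|-1\le L-1$, a contradiction. ∎

## Appendix D: Proof of Theorem 3

The lower bound is (6). To prove (5), we move a point of $\mathcal B$ to a face of small dimension while controlling the demand placed on each donor. Fix $g$ and a nonzero $R\in\mathcal C(\bar e,g)$. Take $q\in\mathcal B\cap\mathcal P(\bar e)$, and write $F=F_L$.

### A. A Fractional Selection of Users

Let $\mathcal H$ be the convex hull of the points of $\mathcal P(\bar e)$ with at most $L$ nonzero coordinates. It is compact and down-closed, and $\max_{p\in\mathcal H}\gamma\cdot p=M_L(\gamma)$ for $\gamma\ge0$.

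We claim that $q\in F\mathcal H$. Otherwise some vector $\gamma$ strictly separates $q$ from $F\mathcal H$. By down-closure, we may replace $\gamma$ by its positive part. Then $M_K(\gamma)\ge\gamma\cdot q>FM_L(\gamma)$, contrary to the definition of $F$.

Write $q/F$ as a convex combination of such sparse points. For each, choose a policy that directs energy only to its support, and let $x$ be the corresponding average of these policies. For $j\in J$, let $y^0_j$ be the total weight of the points whose support contains $j$. Then

$$
q_j=F\sum_k\bar e_k\alpha_{kj}x_{kj},\qquad x_{kj}\le y_j^0,\qquad y^0(J)\le L .
$$

Since $q_j>0$, we have $y_j^0>0$. For $j\in J$ and $k\in\Phi$, define

$$
w_{kj}=\frac{x_{kj}}{y_j^0}\in[0,1],\qquad U_j=\frac{q_j}{y^0_j},\qquad \mu_{jk}=\frac{F\bar e_k\alpha_{kj}w_{kj}}{U_j}.
$$

For each $j$, the numbers $\mu_{jk}$ form a probability distribution on the donors $k$. For $y\in\mathbb R^J$ and $b\in\mathbb R^K$, put

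$$
\ell_k(y)=\sum_{j\in J}w_{kj}y_j,\qquad \|b\|_j^2=\sum_k\mu_{jk}b_k^2 .
$$

We call $\ell_k(y)$ the *load* on donor $k$. Initially, $\ell_k(y^0)\le1$.

From now on we use the coordinates $y_j=q_j/U_j$ on $\mathcal B$. This rescaling preserves faces, $d$ and $N$.

### B. Halving the Number of Free Coordinates

**Lemma 3.** *Let $y\in\mathcal B$, $N=N(y)$ and $n=|N|$. Suppose that $y(J)\le L$, that $n\ge500^2L$, and that $\sum_k\mu_{jk}\ell_k(y)\le2$ for all $j\in N$. Then some $z\in\operatorname{face}(y)$ satisfies*

$$
z(J)\le L,\qquad |N(z)|\le\frac n2,\qquad \|\ell(z-y)\|_j\le500\sqrt{L/n}\quad\text{for all }j\in N.
$$

*Proof:* Put $\Delta=275\sqrt{L/n}$ and $G_j(z)=\|\ell(z-y)\|_j^2/\Delta^2$. Consider

$$
f(z,\theta)=\frac1{\sqrt{nL}}\sum_{i\in N}\sqrt{z_i}\ +\ \theta\ +\ \frac1n\sum_{j\in N}\frac1{\theta-G_j(z)}
$$

on the set where $z\in\operatorname{face}(y)$, $z(J)\le L$ and $\theta>\max_{j\in N}G_j(z)$.

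By the Cauchy–Schwarz inequality, $f(y,1)\le3$. The set $\{f\le3\}$ is compact, so $f$ has a minimizer $(z,\theta)$. At this point $G_j(z)<\theta\le3$. Hence, for $j\in N$,

$$
\|\ell(z-y)\|_j\le\sqrt3\,\Delta\le500\sqrt{L/n}\le1. \tag{8}
$$

Stationarity in $\theta$ shows that the weights

$$
\rho_j=\frac1{n(\theta-G_j(z))^2},\qquad j\in N,
$$

sum to one.

By Lemma 2, it remains to prove $d(z)\le n/4$. Suppose not. The directions of $\operatorname{face}(z)$ are supported on $N$. Let $V$ consist of those directions $v$ for which

- $v(J)=0$;
- $v_i=0$ whenever $z_i>16L/n$;
- $\nabla G_j(z)\cdot v=0$ whenever $\rho_j>16/n$.

Each of the last two conditions imposes at most $n/16$ equations. Thus $\dim V\ge n/4-1-n/8\ge n/16$.

Small moves along $\pm v$ are feasible for $v\in V$, so the second derivative of $f(\cdot,\theta)$ along $v$ is nonnegative. With primes denoting derivatives along $v$, this reads

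$$
\frac1{4\sqrt{nL}}\sum_{i\in N}\frac{v_i^2}{z_i^{3/2}}\ \le\ \sum_{j\in N}\rho_j\left(G_j''+\frac{2(G_j')^2}{\theta-G_j}\right). \tag{9}
$$

Since $z_i\le16L/n$ on the support of $v$, the left side is at least $\frac1{16L}\sum_iv_i^2/z_i$.

On the right side, $G_j''=2\|\ell(v)\|_j^2/\Delta^2$. The Cauchy–Schwarz inequality gives

$$
(G_j')^2\le\frac{4G_j\|\ell(v)\|_j^2}{\Delta^2}\le\frac{12\|\ell(v)\|_j^2}{\Delta^2}.
$$

If $G_j'\ne0$, then $\rho_j\le16/n$, which means $1/(\theta-G_j)\le4$. So the right side of (9) is at most $98H(v)/\Delta^2$, where

$$
H(v)=\sum_{j\in N}\rho_j\|\ell(v)\|_j^2 .
$$

It follows that every nonzero $v\in V$ satisfies

$$
H(v)\ge\frac{275^2}{1568\,n}\sum_{i\in N}\frac{v_i^2}{z_i}>\frac{48}n\sum_{i\in N}\frac{v_i^2}{z_i}.
$$

Give $\mathbb R^N$ the inner product $\sum_iv_iv_i'/z_i$. The form $H$ is positive semidefinite, so its trace exceeds $48\dim V/n\ge3$.

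On the other hand, the coordinate vectors scaled by $\sqrt{z_i}$ form an orthonormal basis. Therefore

$$
\operatorname{tr}H=\sum_{j\in N}\rho_j\sum_k\mu_{jk}\sum_{i\in N}w_{ki}^2z_i
\le\sum_{j\in N}\rho_j\sum_k\mu_{jk}\ell_k(z)\le3,
$$

where we used $w_{ki}\le1$, the hypothesis on $\ell(y)$, and (8). This is a contradiction. ∎

### C. Iteration

Let $n_*=3\cdot10^6L/\delta^3$. Starting from $y^0$, apply Lemma 3 to pass from $y^t$ to $y^{t+1}$ as long as $n_t=|N(y^t)|\ge n_*$. The sets $N(y^t)$ are nested, and their sizes at least halve at each step. Hence, if $j\in N(y^{t'})$ for all $t'<t$, then

$$
\|\ell(y^t-y^0)\|_j\le\sum_{t'<t}500\sqrt{L/n_{t'}}\le\frac{500\sqrt{L/n_*}}{1-2^{-1/2}}\le\delta^{3/2}. \tag{10}
$$

In particular, $\sum_k\mu_{jk}\ell_k(y^t)\le1+\delta^{3/2}\le2$ for $j\in N(y^t)$. By induction, the hypotheses of Lemma 3 hold at every step.

The process stops at some time $\tau$ with $d(y^\tau)\le n_\tau<n_*$.

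### D. The Energy Cooperation Policy

Let $t(j)$ be the first time $t$ with $j\notin N(y^t)$, or $\tau$ if there is no such time. Then $y_j^t=y_j^\tau$ for $t(j)\le t\le\tau$, and (10) holds with $t=t(j)$.

We let user $j$ draw only on the donors that were not overloaded at time $t(j)$:

$$
x'_{kj}=\begin{cases}\dfrac{w_{kj}y_j^\tau}{1+\delta},&\text{if }\ell_k(y^{t(j)})\le1+\delta,\\[2mm]0,&\text{otherwise.}\end{cases}
$$

Users outside $J$ receive nothing.

To see that $x'$ is a policy, fix $k$. Let $t^*$ be the last time at which $\ell_k(y^{t^*})\le1+\delta$; it exists because time $0$ qualifies. Every $j$ with $x'_{kj}>0$ has $t(j)\le t^*$, and hence $y_j^\tau=y_j^{t^*}$. Therefore

$$
\sum_jx'_{kj}\le\frac{\ell_k(y^{t^*})}{1+\delta}\le1 .
$$

A donor excluded by user $j$ has $\ell_k(y^{t(j)}-y^0)>\delta$. By (10) and Chebyshev's inequality, these donors have total $\mu_j$-probability at most $\delta^3/\delta^2=\delta$. With harvesting rates $c\bar e$, user $j$ thus receives

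$$
c\sum_k\bar e_k\alpha_{kj}x'_{kj}\ \ge\ \frac{c(1-\delta)}{F(1+\delta)}\,U_jy_j^\tau .
$$

For $c=F(1+\delta)/(1-\delta)$, the power vector $(U_jy_j^\tau)_j$ therefore lies in $\mathcal P(c\bar e)$. By Lemma 2, it achieves $R$ with fewer than $n_*$ splits. This proves (5).

### E. The Constant Factor

Dividing a set of at most $mL$ transmitters into $m$ groups shows that $M_{mL}\le mM_L$. Hence $F_L\le mF_{mL}$. Also, $F_L$ is nonincreasing in $L$. Put $C_1=2.4\cdot10^7$.

If $s<C_1$, Theorem 1 gives

$$
\Gamma_s\le\Gamma_0=F_1\le(s+1)F_{s+1}\le C_1F_{s+1}.
$$

If $s\ge C_1$, let $L=\lfloor s/C_1\rfloor$, so that $s+1\le2C_1L$. Then (5) with $\delta=1/2$ gives

$$
\Gamma_s\le3F_L\le6C_1F_{2C_1L}\le6C_1F_{s+1}.
$$

This proves (4). ∎

## Appendix E: Proof of Proposition 1

In each cell of a $3\times3$ array, place ten users of type 1 and ten of type 2, all with $\bar e_k=1$. For $k\ne j$, let $\alpha_{kj}=1/2$ if $j$ has type 1 and shares a row with $k$, or if $j$ has type 2 and shares a column with $k$. Otherwise let $\alpha_{kj}=1/4$. Condition (1) holds.

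*Selection loss.* Given $g$, put $\tilde g_k=\max_j\alpha_{kj}g_j$, so that $M_K(g)=\tilde g(\Phi)$. Replacing each selected user by a maximizer in this definition and using (1) gives $M_3(g)\ge M_3(\tilde g)$.

By symmetry, assume that type 1 carries at least half of $\tilde g(\Phi)$. Each row has 60 users, of whom 30 have type 1. In each row, select the type-1 user with the largest $\tilde g$. It collects power at least 30 from its row. Hence $M_3(\tilde g)\ge\tilde g(\Phi)/2$, and $F_3\le2$.

*Energy price.* Give the two types the gains $t$ and $t^2$, and the per-user rates

$$
\frac1{180}\log(1+90t)\qquad\text{and}\qquad\frac1{180}\log\Big(1+\frac{90t^2}{1+90t}\Big),
$$

respectively. These rates are achievable without transfers, by jointly decoding type 2 and then type 1. Both tend to infinity with $t$.

Fix $c$, and suppose that for all $t$ these rates are achieved with at most two splits and powers $p\in\mathcal P(c\mathbf 1)$. Apply Lemma 1 first with $T=S$ equal to the type-1 users. Apply it again with $S=\Phi$ and $T$ equal to the type-2 users, noting that the received power of type 1 is $O(t)$. We obtain sets $A_1,A_2$ of the respective types with

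$$
|A_1|+|A_2|\le4,\qquad p(A_1)\ge90-o(1),\qquad p(A_2)\ge90-o(1).
$$

If both sets have at most two members, some cell avoids the rows of $A_1$ and the columns of $A_2$. Its 20 users donate at efficiency $1/4$. Allowing for the energy that the selected users keep,

$$
180-o(1)\le p(A_1)+p(A_2)\le c\Big(\frac{20}4+\frac{160}2+\frac42\Big)=87c .
$$

Otherwise, by symmetry, $A_2$ is a single user. A unit of harvest contributes at most $1$ to $p(A_1)+2p(A_2)$ if it comes from that user's column, and at most $1/2$ otherwise. The only exceptions are the selected users, whose coefficients exceed these values by at most $3$ in total. So

$$
270-o(1)\le p(A_1)+2p(A_2)\le c\,(60+60+3)=123c .
$$

Letting $t\to\infty$ gives $c\ge\min(180/87,\,270/123)=60/29$. ∎

## References

[1] Y. Dong, Z. Chen, and P. Fan, "Capacity region of Gaussian multiple-access channels with energy harvesting and energy cooperation," arXiv:1702.02673, 2017.

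[2] B. Gurakan, O. Ozel, J. Yang, and S. Ulukus, "Energy cooperation in energy harvesting communications," *IEEE Trans. Commun.*, vol. 61, no. 12, pp. 4884–4898, 2013.

[3] K. Tutuncuoglu and A. Yener, "Energy harvesting networks with energy cooperation: Procrastinating policies," *IEEE Trans. Commun.*, vol. 63, no. 11, pp. 4525–4538, 2015.

[4] A. Arafa and S. Ulukus, "Optimal policies for wireless networks with energy harvesting transmitters and receivers: Effects of decoding costs," arXiv:1509.04698, 2015.

[5] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, pp. 364–375, 1996.

[6] N. Jindal, S. Vishwanath, and A. Goldsmith, "On the duality of Gaussian multiple-access and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 5, pp. 768–783, 2004.

[7] J. Cao and E. M. Yeh, "Asymptotically optimal multiple-access communication via distributed rate splitting," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, pp. 304–319, 2007.

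[8] H. Maleki and H. Jafarkhani, "Asynchronous uplink rate splitting multiple access," arXiv:2611.28466, 2026.

[9] F. Karim, N. H. Mahmood, A. S. de Sena, D. Kumar, and M. Latva-aho, "Finite blocklength performance analysis of uplink RSMA with practical imperfections," arXiv:2611.14055, 2026.

[10] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2796–2815, 1998.

[11] T. Leinster and C. A. Cobbold, "Measuring diversity: The importance of species similarity," *Ecology*, vol. 93, no. 3, pp. 477–489, 2012.

[12] T. Leinster and M. W. Meckes, "Maximizing diversity in biology and beyond," *Entropy*, vol. 18, no. 3, art. 88, 2016. The main theorem is Theorem 6.1 of arXiv:1512.06314.

[13] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, "Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms," *Management Sci.*, vol. 23, no. 8, pp. 789–810, 1977.

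[14] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, pp. 679–706, 1985.

[15] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," arXiv:2211.05509, 2022.

[16] N. Bansal, A. Laddha, and S. Vempala, "A unified approach to discrepancy minimization," in *Proc. APPROX/RANDOM*, 2022.

[17] T. Leinster and S. Willerton, "On the asymptotic magnitude of subsets of Euclidean space," *Geom. Dedicata*, vol. 164, pp. 287–310, 2013; arXiv:0908.1582.
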